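# On the Scope of the Sparse Incomparability Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a constraint satisfaction problem (CSP) has a finite template, then every unsatisfiable instance receives homomorphisms from unsatisfiable instances of arbitrarily large girth. For infinite templates this *sparse incomparability lemma* sometimes holds and sometimes fails.

We prove that the lemma holds for all primitive positive powers of a relational structure $\mathfrak A$ if and only if no pair of primitive positive formulas has the independence property in $\mathfrak A$. (A variable repeated within one constraint is not counted as a cycle.) The arities are unrestricted, and $\mathfrak A$ need not be $\omega$-categorical. In particular, the lemma holds for every NIP template. We extend it to structures each of whose relations separately embeds into an NIP structure, such as the ring of integers. We also characterize the higher-arity independence properties by the overlaps between constraints.

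As applications, we determine which first-order definable CSPs satisfy the lemma. For NIP templates with finite signature, we also give a linear-time reduction from instances of bounded degree to instances of large girth, which is sound up to an arbitrarily small fixed fraction of the constraints.

## 1. Introduction

The problem $\mathrm{CSP}(\mathfrak A)$ of a relational structure $\mathfrak A$, the *template*, asks whether a given finite structure maps homomorphically to $\mathfrak A$. Those that do not are called *obstructions*. Bodirsky, Hils and Martin [3] examined how much of the theory of finite templates survives for arbitrary ones. They generalized cores and the description of primitive positive (pp) definability by polymorphisms. They also showed that the existence of an $\omega$-categorical template can be read off from which existential positive formulas are consistent with one another.

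One of their applications carries over only part of the finite picture. They characterize the first-order definable CSPs, which are those determined by finitely many obstructions, by means of 1-tolerant polymorphisms. For a finite template these obstructions can moreover be taken to be trees. The reason is the sparse incomparability lemma: every obstruction receives homomorphisms from obstructions of arbitrarily large girth. For infinite templates the lemma can fail. The universal triangle-free graph accepts every graph of large girth and rejects the triangle. On the other hand, the lemma holds for $(\mathbb Q;<)$.

We ask the following question. *Can the validity of the sparse incomparability lemma be read off from the consistency of positive formulas, as the existence of an $\omega$-categorical template can?* In the algebraic approach one passes freely from a template to its pp-powers, so we ask for the lemma in all of these. In this form the question has an exact answer.

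**Sparse incomparability.** Call two pp-formulas $\varphi_0(\bar x,\bar y)$ and $\varphi_1(\bar x,\bar y)$ *independent* if they contradict each other, and yet every finite $0/1$-matrix can be realized with $\varphi_0$ at the zeros and $\varphi_1$ at the ones. Such a pair visibly refutes the lemma in a pp-power. Our main result, Theorem 3.4, is that nothing else does: if there is no independent pair, then all pp-powers satisfy the lemma, for every girth.

The lemma therefore holds for all structures without the independence property (NIP structures). These include the uncountably categorical structures, modules, Presburger arithmetic, the real exponential field and the $p$-adic fields, together with all their first-order reducts. For CSPs that have a template with a model-complete core theory, and so for all $\omega$-categorical ones, our condition is equivalent to the existence of an NIP template.

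We also prove a stronger form of the lemma for structures whose relations separately embed into NIP structures (Theorem 3.7).

**Independence of higher arity.** Shelah's hierarchy of $k$-independence properties has a similar meaning. There is no $k$-independent pair of pp-formulas exactly when, in every pp-power, every obstruction can be replaced by one in which any two constraints share at most $k$ variables (Theorem 4.1).

**Applications.** A first-order definable CSP satisfies the lemma if and only if it has an NIP template, and it then has a template definable from finitely many unary relations (Theorem 5.1).

Theorem 3.4 admits no general bound on the size of the sparse obstruction. For NIP templates with finite signature and instances of bounded degree, however, linear size suffices if a small fixed fraction of the constraints may be violated (Theorem 5.3). This yields a criterion for NP-hardness on instances of large girth.

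**Related work.** For finite templates the lemma goes back to Erdős [6] and to Nešetřil and Rödl [14]. Feder and Vardi [7] turned it into a randomized reduction, which Kun [10] derandomized. The closest earlier result is that of Kun and Nešetřil [11]. They prove the lemma for first-order reducts of $(\mathbb Q;<)$ whose tuples have distinct entries. Their construction runs in randomized polynomial time, and we do not generalize that feature. Guzmán-Pro [9] considers whether the reduction to large girth extends to infinite templates, and observes that it fails already in MMSNP.

NIP for positive theories was developed by Dobrowolski and Mennuni [5]. Bodirsky, Bodor and Marimon [2] showed that NIP passes to core companions.

The proof of Theorem 3.4 is not probabilistic. It belongs to the family of amalgamation constructions begun by Lovász [12] and by Nešetřil and Rödl [13]. The device of treating a whole component as one edge of a new hypergraph was suggested by the wagons and trains of Reiher and Rödl [17], though none of their results is used. Lemma 5.2 is an elementary form of Ben Yaacov's theorem on randomizations [1].

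## 2. Preliminaries

### 2.1. Structures and formulas

Structures are relational and non-empty, and relations have positive arity. Signatures may be infinite unless we say otherwise. A *pp-formula* is an existentially quantified conjunction of atomic formulas, equalities included. A formula is *satisfiable* if it has a solution in the structure under discussion.

A *template for* $\mathrm{CSP}(\mathfrak A)$ is a structure that satisfies the same pp-sentences as $\mathfrak A$. A *pp-power* of $\mathfrak A$ is a structure with domain $A^d$, for some finite $d\ge1$, whose relations are pp-definable in $\mathfrak A$.

**Definition 2.1.** Let $k\ge1$. A pair of formulas $\varphi_0,\varphi_1$ in the tuples of variables $\bar x_0,\dots,\bar x_k$ is *$k$-independent* in $\mathfrak A$ if $\varphi_0\wedge\varphi_1$ is unsatisfiable, but
$$\bigwedge_{i\in I_0\times\dots\times I_k}\varphi_{s(i)}(\bar x_{0,i_0},\dots,\bar x_{k,i_k})\tag{1}$$
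is satisfiable for all finite sets $I_0,\dots,I_k$ and all $s\colon I_0\times\dots\times I_k\to\{0,1\}$. *Independent* means 1-independent.

The structure $\mathfrak A$ is *NIP* if no pair $(\varphi,\neg\varphi)$ of first-order formulas is independent. It is *positively NIP* if no pair of pp-formulas is independent.

NIP structures are positively NIP, and being positively NIP depends only on the pp-sentences true in $\mathfrak A$. Finite structures and first-order reducts of unary structures are NIP. NIP is preserved by adding first-order definable relations, and by forming finite disjoint unions with the parts named. See [19] for background and examples, and [4] for the first-order notion of $k$-independence.

### 2.2. Obstructions and girth

A *hyperedge* of a structure $\mathfrak X$ is a pair $(R,t)$ with $t\in R^{\mathfrak X}$. It *contains* the entries of $t$. An *instance* is a finite structure with finitely many hyperedges. An *obstruction* for $\mathfrak A$ is an instance with no homomorphism to $\mathfrak A$. Every obstruction has a connected component that is an obstruction.

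The *incidence graph* of an instance is the simple bipartite graph joining each hyperedge to the elements it contains. A *cycle of length $\ell\ge2$* is a cycle of this graph with $\ell$ hyperedges and $\ell$ elements. The *girth* is the least length of a cycle, and is infinite if there is none. A homomorphism is *strict* if it is injective on the set of elements of each hyperedge.

**Definition 2.2.** $\mathfrak A$ has *sparse incomparability* if, for every obstruction $\mathfrak X$ and every $g$, there is an obstruction of girth greater than $g$ with a strict homomorphism to $\mathfrak X$.

If no tuple of $\mathfrak X$ has a repeated entry, then the same holds for everything that maps to $\mathfrak X$, all homomorphisms to $\mathfrak X$ are strict, and this is the usual statement. For infinite templates repeated entries cannot be counted as cycles, since every obstruction for $(\mathbb N;\ne)$ contains a loop.

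We will use the following theorem in Sections 3.4 and 5.1.

**Theorem 2.3** (Nešetřil and Tardif [15]). *Over a finite signature, let $\mathcal F$ be a finite set of connected instances, each with at least one hyperedge, without cycles and without repeated entries. Then there is a finite structure $\mathfrak D$ such that an instance maps to $\mathfrak D$ if and only if no member of $\mathcal F$ maps to it.*

## 3. Sparse incomparability

### 3.1. Systems of formulas

Fix a structure $\mathfrak A$. Let $J$ be a finite set of *places*, with pairwise disjoint non-empty tuples of variables $\bar x_j$ for $j\in J$. Let $\Phi=(\varphi_c)_{c\in L}$ be a finite family of pp-formulas whose free variables are among those of the $\bar x_j$. We call $\Phi$ *contradictory* if its conjunction is unsatisfiable.

A *$\Phi$-system* $H$ consists of pairwise disjoint finite sets $V_j$ of *vertices of place $j$*, for $j\in J$, and a finite set of *edges*. Each edge $e$ has a label $c(e)\in L$ and one vertex $e(j)\in V_j$ for each $j\in J$. Distinct edges may have the same vertices. Two edges *agree* at $j$ if they have the same vertex of place $j$. Cycles and girth are defined through the incidence graph, as before.

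Give each $v\in V_j$ a fresh copy $\bar x_v$ of $\bar x_j$, and put
$$[H]:=\bigwedge_e\varphi_{c(e)}\big((\bar x_{e(j)})_{j\in J}\big).$$
We call $H$ *contradictory* if $[H]$ is unsatisfiable. The *trivial system* has one vertex of each place and one edge with each label. It is contradictory if $\Phi$ is.

Let $K\subseteq J$. A *$K$-cycle* is a cycle all of whose vertices have their places in $K$. Consecutive vertices of a cycle have different places, so there are no $K$-cycles when $|K|=1$. The *$K$-components* are the classes of the equivalence relation on edges generated by agreeing at some place in $K$.

The next lemma is the only point at which the construction uses a hypothesis on $\mathfrak A$.

**Lemma 3.1.** *Suppose that no pair of pp-formulas is $k$-independent in $\mathfrak A$. If $\Phi$ is contradictory and has $k+1$ places, then there is a contradictory $\Phi$-system in which no two edges agree at all places.*

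*Proof.* Let the *multiplicity* of a system be the largest number of edges with the same tuple of vertices. Take a contradictory system $H$ of least multiplicity $m$, and suppose that $m\ge2$. Let $H_0$ consist of one edge from each tuple of vertices that carries an edge, and let $H_1$ consist of the other edges. Both have multiplicity less than $m$.

Regard $[H_0]$ and $[H_1]$ as pp-formulas in the $k+1$ tuples $(\bar x_v)_{v\in V_j}$. Their conjunction is unsatisfiable. As they are not $k$-independent, (1) is unsatisfiable for some $s\colon\prod_jI_j\to\{0,1\}$.

That conjunction is $[H']$ for the following system $H'$. Its vertex sets are the $V_j\times I_j$, and for each $i\in\prod_jI_j$ it has a copy of $H_{s(i)}$ on the sets $V_j\times\{i_j\}$. Edges of $H'$ that agree at all places lie in the same copy. So $H'$ is contradictory and has multiplicity less than $m$, against the choice of $H$. ∎

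We will use two operations on systems.

*Merging.* A set of places may be regarded as a single place, by concatenating their tuples. A system for the merged places gives one for the original places: replace each vertex of a merged place by one vertex for each of its constituents. This does not change $[H]$.

*Substitution.* Let $G$ be a contradictory $\Phi$-system and let $K_0\subsetneq J$. Partition each $V_j$ with $j\notin K_0$ into non-empty *cells*. For a $K_0$-component $C$ of $G$, let $\psi_C$ be the conjunction of the formulas of the edges of $C$, with the variables of all vertices whose place is in $K_0$ existentially quantified.

We regard $\Psi=(\psi_C)_C$ as a family whose places are the cells. The tuple of a cell $\alpha$ is $(\bar x_v)_{v\in\alpha}$. Different components share no quantified variable, so $\Psi$ is contradictory.

Given a $\Psi$-system $F$, we obtain a $\Phi$-system $F[G]$ by writing out each $\psi_C$ with fresh quantified variables. Its edges are the pairs $(f,e)$, where $f$ is an edge of $F$ and $e$ belongs to the component that labels $f$. The edge $(f,e)$ has the label of $e$. Its vertex of place $j$ is

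- $(f,e(j))$ if $j\in K_0$;
- $(f(\alpha),e(j))$ if $j\notin K_0$, where $\alpha$ is the cell of $e(j)$.

**Lemma 3.2.** *If $F$ is contradictory, then so is $F[G]$. Two edges $(f,e)$ and $(f',e')$ agree at $j$ if and only if $e(j)=e'(j)$ and*

- *$f=f'$, in the case $j\in K_0$;*
- *$f$ and $f'$ agree at the cell of $e(j)$, in the case $j\notin K_0$.*

*Proof.* For a vertex $w$ of $F$ of place $\alpha$, identify $\bar x_w$ with $(\bar x_{(w,v)})_{v\in\alpha}$. A solution of $[F[G]]$ then restricts to a solution of $[F]$, with the values at the vertices $(f,v)$ as witnesses for the quantifiers. The second statement is the definition of the vertices. ∎

### 3.2. Systems of large girth

**Lemma 3.3.** *Let $\mathfrak A$ be positively NIP. For every contradictory $\Phi$ and every $g$, there is a contradictory $\Phi$-system of girth greater than $g$.*

*Proof.* We prove the following statement for all $g,b\ge1$.

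> $P(g,b)$. Let $\Phi$ be any contradictory family with places $K\cup\{*\}$, where $K\neq\emptyset$ and $*\notin K$. Let $K$ be partitioned into *blocks* of size at most $b$. Then there is a contradictory $\Phi$-system such that
>
> (a) no $K$-cycle has length at most $g$;
>
> (b) for every block $B$, no $B$-cycle has length $g+1$;
>
> (c) distinct edges in the same $K$-component do not agree at $*$.

The lemma follows from $P(g,1)$: add a place $*$ with a dummy variable, and delete its vertices afterwards.

Condition (b) is vacuous when $b=1$. If $P(g,b)$ holds for all $b$, then $P(g+1,1)$ follows by taking $K$ as the only block. It therefore suffices to prove $P(1,1)$, and to derive $P(g,b)$ from $P(g,1)$ and $P(g,b-1)$.

*(Base case.)* For $P(1,1)$, condition (a) is vacuous as well. Merge $K$ into one place and apply Lemma 3.1 with $k=1$. Edges in the same $K$-component agree at all places in $K$, so distinct ones do not agree at $*$.

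*(Inductive step.)* Let $b\ge2$. Let $K_0$ contain exactly one place from each block, and put $K_1:=K\setminus K_0$. We may assume that $K_1\ne\emptyset$, since otherwise $P(g,1)$ applies.

Merge $K_1\cup\{*\}$ into one place, and apply $P(g,1)$ with that place in the role of $*$ and $K_0$ in the role of $K$. After undoing the merge we have a contradictory $\Phi$-system $G$ with the following properties.

- It has no $K_0$-cycle of length at most $g$.
- Each edge $e$ has an *index* $i(e)$, such that $e(j)=(j,i(e))$ for all $j\in K_1\cup\{*\}$.
- Distinct edges in the same $K_0$-component have distinct indices.

Form the family $\Psi$ from $G$ and $K_0$, with the following cells. Each vertex $(j,i)$ with $j\in K_1$ is a cell by itself, and we write $K'$ for the set of these cells. All vertices of place $*$ form one further cell, again called $*$.

Partition $K'$ into the non-empty sets $(B\setminus K_0)\times\{i\}$, where $B$ is a block and $i$ an index. These have size at most $b-1$. Let $F$ be the $\Psi$-system given by $P(g,b-1)$, and put $H:=F[G]$. By Lemma 3.2, $H$ is contradictory.

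*Condition (c).* Let $(f,e)$ and $(f',e')$ lie in one $K$-component of $H$. By Lemma 3.2, $f$ and $f'$ lie in one $K'$-component of $F$. Suppose that the two edges of $H$ agree at $*$. Then $f$ and $f'$ agree at $*$, and $i(e)=i(e')$. Condition (c) for $F$ gives $f=f'$. So $e$ and $e'$ lie in one $K_0$-component and have the same index, whence $e=e'$.

*Conditions (a) and (b).* Suppose that distinct edges $(f,e)$ and $(f',e')$ agree at $j\in K$. Lemma 3.2 and the third property of $G$ give
$$j\in K_0\ \Rightarrow\ f=f',\qquad\qquad j\in K_1\ \Rightarrow\ i(e)=i(e')\ \text{ and }\ f\ne f'.\tag{2}$$
Consider a $K$-cycle of $H$ of length $\ell\le g+1$. Write its edges as $(f_t,e_t)$ and its vertices as $v_t$, for $t\in\mathbb Z/\ell$, where $v_t$ lies on the edges numbered $t$ and $t+1$. We must show that $\ell=g+1$ and that the cycle is not a $B$-cycle for any block $B$. Let $m$ be the number of $v_t$ whose place is in $K_1$.

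Suppose that $m=0$. By (2) all the $f_t$ are equal, so the $e_t$ form a $K_0$-cycle of $G$. Hence $\ell=g+1$. The cycle is not a $B$-cycle, because $|B\cap K_0|=1$.

Suppose that $m>0$. The cells in $K'$ are singletons, so the $m$ vertices with place in $K_1$ correspond to $m$ distinct vertices of $F$. By (2), $f_t$ changes exactly when the cycle passes one of them. We obtain a closed walk in the incidence graph of $F$ that visits each of these $m$ vertices once, entering and leaving it through different edges of $F$.

No incidence is used twice, so the walk contains a $K'$-cycle of length at most $m$. By (a) for $F$, this cycle has length $g+1$, and $m=\ell=g+1$. Thus every $v_t$ has its place in $K_1$, and by (2) all the $e_t$ have the same index $i$. If our cycle in $H$ were a $B$-cycle, the cycle in $F$ would be a $((B\setminus K_0)\times\{i\})$-cycle of length $g+1$. This is excluded by (b) for $F$. ∎

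We pass from systems to instances as follows. Let $\mathfrak X$ be an instance, and let $H$ be a system whose places are the elements of $\mathfrak X$ and whose labels include the hyperedges of $\mathfrak X$. The instance $\mathfrak Y(H)$ has the vertices of $H$ as its elements. For each edge $e$ labelled by a hyperedge $(R,(j_1,\dots,j_r))$, it has the hyperedge $(R,(e(j_1),\dots,e(j_r)))$.

Sending each vertex to its place is a strict homomorphism $\mathfrak Y(H)\to\mathfrak X$. The incidence graph of $\mathfrak Y(H)$ is isomorphic to a subgraph of that of $H$.

We can now prove the main theorem.

**Theorem 3.4.** *For every relational structure $\mathfrak A$, the following are equivalent.*

1. *$\mathfrak A$ is positively NIP.*
2. *Every pp-power of $\mathfrak A$ has sparse incomparability.*
3. *For every pp-power of $\mathfrak A$, every obstruction receives a homomorphism from an obstruction of girth greater than $2$.*

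*Proof.* $(1)\Rightarrow(2)$. Let $\mathfrak B$ be a pp-power with domain $A^d$, and let $\mathfrak X$ be an obstruction for $\mathfrak B$. Take the elements of $\mathfrak X$ as places, each with a $d$-tuple of variables. For a hyperedge $c=(R,(j_1,\dots,j_r))$, let $\varphi_c$ be the pp-definition of $R^{\mathfrak B}$ applied to $\bar x_{j_1},\dots,\bar x_{j_r}$.

This family is contradictory, so Lemma 3.3 gives a contradictory system $H$ of girth greater than $g$. A homomorphism $\mathfrak Y(H)\to\mathfrak B$ would be a solution of $[H]$. Hence $\mathfrak Y(H)$ is the required obstruction.

$(2)\Rightarrow(3)$ is trivial.

$(3)\Rightarrow(1)$. Suppose that $(\varphi_0,\varphi_1)$ is an independent pair of pp-formulas. Adding dummy variables, we may assume that both tuples have the same length $d$. The formulas then define a pp-power $\mathfrak B=(A^d;R_0,R_1)$ with two binary relations. The instance $\mathfrak X$ on $\{0,1\}$ with $R_0=R_1=\{(0,1)\}$ is an obstruction for $\mathfrak B$.

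Let $\mathfrak Y$ have girth greater than $2$ and a homomorphism to $\mathfrak X$, with fibres $I_0$ and $I_1$. The relations $R_0^{\mathfrak Y}$ and $R_1^{\mathfrak Y}$ are disjoint subsets of $I_0\times I_1$. Let $s$ be the characteristic function of $R_1^{\mathfrak Y}$. A solution of (1) is then a homomorphism $\mathfrak Y\to\mathfrak B$. So condition 3 fails. ∎

Sparse incomparability is invariant under homomorphic equivalence, so condition 2 extends to all structures homomorphically equivalent to a pp-power of $\mathfrak A$.

A structure has a *model-complete core theory* if every first-order formula is equivalent in it to a finite disjunction of pp-formulas. The CSPs with such a template are characterized in [3, Section 4.2]. They include all CSPs with an $\omega$-categorical template [3, Section 4.3].

**Corollary 3.5.** *Suppose that $\mathrm{CSP}(\mathfrak A)$ has a template $\mathfrak B$ with a model-complete core theory. Then $\mathrm{CSP}(\mathfrak A)$ has an NIP template if and only if every pp-power of $\mathfrak A$ has sparse incomparability.*

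*Proof.* (Forwards.) An NIP template is positively NIP, and hence so is $\mathfrak A$. Apply Theorem 3.4.

(Backwards.) By Theorem 3.4, $\mathfrak B$ is positively NIP. We show that it is NIP, by a standard argument (compare [2, 5]). If it is not, then by [19, Lemma 2.7] there are a formula $\theta$ and, in an elementary extension, an indiscernible sequence $(\bar a_i)_{i<\omega}$ and a tuple $\bar b$, such that $\theta(\bar a_i,\bar b)$ holds exactly for even $i$.

Write $\theta$ and $\neg\theta$ as finite disjunctions of pp-formulas. Some disjunct $\varphi_0$ of $\theta$, and some disjunct $\varphi_1$ of $\neg\theta$, each hold of infinitely many $(\bar a_i,\bar b)$. Every word in $\{0,1\}^n$ is therefore realized by $\bar b$ along an increasing subsequence. By indiscernibility it is realized along $\bar a_1,\dots,\bar a_n$ by some tuple. So $(\varphi_0,\varphi_1)$ is independent, a contradiction. ∎

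### 3.3. Substructures and superpositions

For NIP structures we may also use negation, and this gives a stronger conclusion.

**Definition 3.6.** $\mathfrak A$ is *NIP-representable* if, for each relation $R$ of $\mathfrak A$, the structure $(A;R)$ embeds into an NIP structure.

Every NIP structure is NIP-representable. So is every integral domain, with addition and multiplication as ternary relations, since it embeds into an algebraically closed field. So is every set equipped with any number of linear orders and equivalence relations.

**Theorem 3.7.** *Let $\mathfrak A$ be NIP-representable. For every instance $\mathfrak X$ and every $g$, there are an instance $\mathfrak Y$ of girth greater than $g$ and a strict homomorphism $\pi\colon\mathfrak Y\to\mathfrak X$ with the following property. For every homomorphism $h\colon\mathfrak Y\to\mathfrak A$ there is a map $\sigma\colon X\to Y$ such that $\pi\circ\sigma$ is the identity and $h\circ\sigma$ is a homomorphism $\mathfrak X\to\mathfrak A$.*

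*In particular, $\mathfrak A$ has sparse incomparability.*

*Proof.* We may assume that $\mathfrak X$ has a hyperedge. For each of the finitely many symbols $R$ that occur in $\mathfrak X$, choose an embedding $\iota_R$ of $(A;R)$ into an NIP structure. Let $\mathfrak M$ be the disjoint union of these NIP structures, expanded by all first-order definable relations. It is NIP, and we work over it.

Take the elements of $\mathfrak X$ as places, and give the place $j$ one variable $x_{j,R}$ for each such $R$. For a hyperedge $c=(R,(j_1,\dots,j_r))$, put
$$\varphi_c:=R(x_{j_1,R},\dots,x_{j_r,R}).$$
Add one more label $\circ$, with $\varphi_\circ:=\neg\bigwedge_c\varphi_c$. This is equivalent to an atomic formula of $\mathfrak M$. The family is contradictory. Let $H$ be given by Lemma 3.3, and put $\mathfrak Y:=\mathfrak Y(H)$.

Given $h$, assign $\iota_R(h(v))$ to $x_{v,R}$. This satisfies every edge whose label is not $\circ$. Since $H$ is contradictory, it violates some edge $e$ labelled $\circ$. So every $\varphi_c$ holds at $e$. As the $\iota_R$ are embeddings, $\sigma(j):=e(j)$ is as required. ∎

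### 3.4. Tightness of Theorem 3.4

The pp-powers cannot be omitted from Theorem 3.4, and no bound on the size of the sparse obstruction can be added to it.

**Proposition 3.8.**

1. *The structure $(\mathbb Z;+,\times,\{1\})$ has sparse incomparability, but is not positively NIP.*
2. *For every function $f$ on the positive integers, there is a positively NIP structure with finite signature that has obstructions $\mathfrak X_n$ with $n+1$ elements ($n\geq1$), such that every obstruction of girth greater than $2$ that maps to $\mathfrak X_n$ has more than $f(n)$ elements.*

*Proof.* **Necessity of pp-powers.** Sparse incomparability follows from Theorem 3.7. Let $\varphi_0(x,y)$ say that $x\ge2$ and $x\mid y$; this is pp-definable by Lagrange's four-square theorem. Let $\varphi_1(x,y)$ say that $x\mid y+1$. The two formulas contradict each other. Taking distinct primes for the rows, the Chinese remainder theorem realizes every matrix.

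**Absence of a size bound.** We use unary symbols $Z,W$ and binary symbols $S,R$. For $n\ge0$, let $\mathfrak P_n$ be the directed $S$-path $p_0,\dots,p_n$ with $Z=\{p_0\}$ and $W=\{p_n\}$. For $n\ge1$, obtain $\mathfrak X_n$ from it by adding $R(p_0,p_1)$.

Let $\mathfrak A_n$ be the disjoint union of all instances, up to isomorphism, that have girth greater than $2$, have at most $f(n)$ elements, and map to $\mathfrak X_n$. Let $\mathfrak D$ have domain $\{0,1\}$, with $Z=\{1\}$, $W=\{0\}$, $S$ the order $\le$, and $R$ the full relation. An instance maps to $\mathfrak D$ exactly when no $\mathfrak P_n$ maps to it. Let $\mathfrak A$ be the disjoint union of $\mathfrak D$ and all the $\mathfrak A_n$.

The connected instance $\mathfrak X_n$ does not map to $\mathfrak D$. It does not map to $\mathfrak A_m$ for $m\ne n$, because $\mathfrak P_n$ does not map to $\mathfrak X_m$. It does not map to $\mathfrak A_n$, which has neither loops nor cycles of length $2$. So it is an obstruction, and the lower bound holds by the definition of $\mathfrak A_n$.

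It remains to show that $\mathfrak A$ is positively NIP. Let $\mathfrak X$ be a connected obstruction. Then some $\mathfrak P_n$ maps to $\mathfrak X$. Let $\mathfrak D_n$ be the finite structure that Theorem 2.3 gives for $\{\mathfrak P_n\}$. Let $\mathfrak B$ be the disjoint union of $\mathfrak D_n$ and $\mathfrak A_n$, or just $\mathfrak D_0$ if $n=0$. Then $\mathfrak A$ maps to $\mathfrak B$, and $\mathfrak X$ does not.

Consequently, a conjunction $\varphi_0\wedge\varphi_1$ of pp-formulas that is unsatisfiable in $\mathfrak A$ is unsatisfiable in some finite $\mathfrak B$ to which $\mathfrak A$ maps. Since $\mathfrak B$ is positively NIP, some conjunction (1) is unsatisfiable in $\mathfrak B$, and hence in $\mathfrak A$. ∎

## 4. Independence of higher arity

An instance has girth greater than $2$ exactly when distinct hyperedges share at most one element. In this form, the equivalence of conditions 1 and 3 of Theorem 3.4 is the first level of a hierarchy.

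**Theorem 4.1.** *For every relational structure $\mathfrak A$ and every $k\ge1$, the following are equivalent.*

1. *No pair of pp-formulas is $k$-independent in $\mathfrak A$.*
2. *For every pp-power of $\mathfrak A$, every obstruction receives a strict homomorphism from an obstruction in which distinct hyperedges share at most $k$ elements.*

*Proof.* $(1)\Rightarrow(2)$. We first prove the following.

**Claim.** Let $\Phi$ be contradictory with places $J$, and let $T\subseteq J$ with $|T|\le k+1$. Then there is a contradictory $\Phi$-system in which no two edges agree on a $(k+1)$-element set of places that contains $T$.

*Proof of Claim.* We use induction on $|J\setminus T|$, for all $\Phi$ at once. If $|J|\le k$, take the trivial system. If $|T|=k+1$, merge $J\setminus T$ with one place of $T$ and apply Lemma 3.1.

Otherwise $|T|\le k<|J|$, and we choose $z\in J\setminus T$. By induction there is a system $G$ for $J$ and $T\cup\{z\}$. Form $\Psi$ from $G$ with $K_0=\{z\}$, taking as cells the sets $V_j$ for $j\ne z$. The places of $\Psi$ may thus be identified with $J\setminus\{z\}$. By induction there is a $\Psi$-system $F$ for $J\setminus\{z\}$ and $T$. The system $F[G]$ is contradictory.

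Suppose that distinct edges $(f,e)$ and $(f',e')$ agree on a set $S\supseteq T$ with $|S|=k+1$. We use Lemma 3.2.

If $f\ne f'$, then $z\notin S$, and $f$ and $f'$ agree on $S$. This contradicts the choice of $F$.

If $f=f'$, then $e$ and $e'$ are distinct edges of one $\{z\}$-component, so they agree on $S\cup\{z\}$. Since $|T|\le k$, this set has a $(k+1)$-element subset that contains $T\cup\{z\}$. This contradicts the choice of $G$, and the claim is proved.

Now argue as for $(1)\Rightarrow(2)$ in Theorem 3.4, using the claim with $T=\emptyset$ in place of Lemma 3.3.

$(2)\Rightarrow(1)$. After padding its tuples to a common length, a $k$-independent pair defines a pp-power with two relations $R_0,R_1$ of arity $k+1$. The instance on $\{0,\dots,k\}$ with $R_0=R_1=\{(0,\dots,k)\}$ is an obstruction.

Suppose that $\mathfrak Y$ maps to it, with fibres $I_0,\dots,I_k$, and that distinct hyperedges of $\mathfrak Y$ share at most $k$ elements. Then $R_0^{\mathfrak Y}$ and $R_1^{\mathfrak Y}$ are disjoint subsets of $I_0\times\dots\times I_k$. By (1), applied to the characteristic function of $R_1^{\mathfrak Y}$, the instance $\mathfrak Y$ is not an obstruction. ∎

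## 5. Applications

### 5.1. First-order definable CSPs

Let $\mathfrak A$ have a finite signature. $\mathrm{CSP}(\mathfrak A)$ is *first-order definable* if some first-order sentence holds in exactly those finite structures that map to $\mathfrak A$. By Rossman's theorem [18], there is then a finite set of obstructions such that every obstruction receives a homomorphism from one of them. For these problems the pp-powers can be dropped from Theorem 3.4.

**Theorem 5.1.** *Let $\mathfrak A$ have a finite signature, and let $\mathrm{CSP}(\mathfrak A)$ be first-order definable. The following are equivalent.*

1. *$\mathfrak A$ is positively NIP.*
2. *$\mathfrak A$ has sparse incomparability.*
3. *There is a finite set $\mathcal F$ of connected obstructions without cycles such that every obstruction receives a strict homomorphism from a member of $\mathcal F$.*
4. *$\mathrm{CSP}(\mathfrak A)$ has a template that is a first-order reduct of a structure with finitely many relations, all unary.*
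5. *$\mathrm{CSP}(\mathfrak A)$ has an NIP template.*

*Proof.* The implications $(4)\Rightarrow(5)\Rightarrow(1)$ are immediate, and $(1)\Rightarrow(2)$ is part of Theorem 3.4.

$(2)\Rightarrow(3)$. Let $g$ bound the number of hyperedges in the obstructions given by Rossman's theorem. Let $\mathcal F$ consist of the connected obstructions without cycles that have at most $g$ hyperedges. Up to isomorphism there are finitely many.

Given an obstruction $\mathfrak X$, take an obstruction $\mathfrak Y$ of girth greater than $g$ with a strict homomorphism to $\mathfrak X$. One of Rossman's obstructions maps to $\mathfrak Y$. The images of its elements and hyperedges form an obstruction inside $\mathfrak Y$ with at most $g$ hyperedges, which therefore has no cycle. One of its components belongs to $\mathcal F$ and maps strictly to $\mathfrak X$.

$(3)\Rightarrow(4)$. For each relation symbol $R$ and each equivalence relation $\varepsilon$ on its argument positions, introduce a symbol $R_\varepsilon$ whose arity is the number of classes of $\varepsilon$. For a tuple $t$, let $\varepsilon(t)$ be its pattern of equalities, and let $t'$ list its distinct entries in order of first occurrence. For an instance $\mathfrak X$, obtain $\mathfrak X'$ by replacing each hyperedge $(R,t)$ with $(R_{\varepsilon(t)},t')$.

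The strict homomorphisms $\mathfrak X_1\to\mathfrak X_2$ are exactly the homomorphisms $\mathfrak X_1'\to\mathfrak X_2'$. Theorem 2.3, applied to $\{\mathfrak F':\mathfrak F\in\mathcal F\}$, thus gives a finite $\mathfrak D$ such that $\mathfrak X$ maps to $\mathfrak A$ if and only if $\mathfrak X'$ maps to $\mathfrak D$.

Define $\mathfrak C$ on $D\times\mathbb N$ by putting $t$ into $R^{\mathfrak C}$ if the projection of $t'$ to $D$ lies in $R_{\varepsilon(t)}^{\mathfrak D}$. These relations are definable from equality and the unary relations $\{a\}\times\mathbb N$, for $a\in D$.

If $\mathfrak X$ maps to $\mathfrak A$, then any homomorphism $\mathfrak X'\to\mathfrak D$ lifts to an injective homomorphism $\mathfrak X\to\mathfrak C$. Conversely, if $\mathfrak X$ is a finite substructure of $\mathfrak C$, then the projection maps $\mathfrak X'$ to $\mathfrak D$, and so $\mathfrak X$ maps to $\mathfrak A$. Hence $\mathfrak C$ is a template for $\mathrm{CSP}(\mathfrak A)$. ∎

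By [3, Section 5.2], a structure with finite signature and a 1-tolerant polymorphism has a first-order definable CSP. If the structure is also NIP-representable, then Theorem 3.7 and the proof above show that its CSP agrees with a finite-domain CSP on all instances without repeated entries.

### 5.2. A linear-time reduction

We obtain a reduction by applying Lemma 3.3 to a structure of random variables.

Let $\mathfrak M$ be a structure. A *step function* is a map $[0,1)\to M$ that is constant on the parts of a finite partition into intervals $[a,b)$. Probabilities and expectations refer to Lebesgue measure.

Let $\Theta$ be a finite partition of $M^m$ into non-empty first-order definable sets. The *$\Theta$-law* of an $m$-tuple $\bar x$ of step functions is the probability vector $(\mathbb P(\bar x\in\theta))_{\theta\in\Theta}$. Every probability vector on $\Theta$ arises in this way. A relation on step functions is *polyhedral* if, for some $\Theta$, it says that the $\Theta$-law lies in a given convex polytope of probability vectors, possibly empty. Let $\mathfrak M^\flat$ be the set of step functions with all polyhedral relations.

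**Lemma 5.2** (compare [1]). *If $\mathfrak M$ is NIP, then $\mathfrak M^\flat$ is positively NIP.*

*Proof.* We first show that pp-definable relations are polyhedral. Equality is polyhedral. Polyhedral relations are closed under adding, permuting and identifying variables. They are closed under conjunction, by passing to a common refinement.

Let a relation in $(\bar x,y)$ be given by $\Theta$ and a polytope $Q$. Classify the tuples $\bar a$ of $\mathfrak M$ by the set $\eta$ of those $\theta\in\Theta$ that meet $\{\bar a\}\times M$. Let $(p_\eta)$ be the law of $\bar x$ for this definable partition. Since intervals can be subdivided, a suitable $y$ exists exactly when there are reals $q_{\eta\theta}\ge0$, for $\theta\in\eta$, with
$$\sum_{\theta}q_{\eta\theta}=p_\eta\ \text{ for all }\eta,\qquad\Big(\sum_\eta q_{\eta\theta}\Big)_{\theta\in\Theta}\in Q.$$
This defines a projection of a polytope. So polyhedral relations are closed under existential quantification.

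Now suppose that $(\varphi_0,\varphi_1)$ is an independent pair of pp-formulas. For a common $\Theta$, the formulas are given by disjoint non-empty polytopes. Separating these by a hyperplane gives a real function $F$, constant on each member of $\Theta$, such that $\varphi_0(\bar x,\bar y)$ implies $\mathbb E\,F(\bar x,\bar y)\le-1$, and $\varphi_1(\bar x,\bar y)$ implies $\mathbb E\,F(\bar x,\bar y)\ge1$.

By independence there are tuples $\bar x_1,\dots,\bar x_n$, and a tuple $\bar y_\sigma$ for each $\sigma\in\{\pm1\}^n$, such that $\sigma_i\,\mathbb E\,F(\bar x_i,\bar y_\sigma)\ge1$ for all $i$ and $\sigma$. Summing over $i$ and averaging over $\sigma$ gives
$$n\le\int_0^1 2^{-n}\sum_\sigma\ \max_{\bar b}\ \sum_{i=1}^n\sigma_iF(\bar x_i(t),\bar b)\,dt,$$
where $\bar b$ ranges over tuples from $\mathfrak M$.

Since $\mathfrak M$ is NIP, the Sauer–Shelah lemma [19, Chapter 6] bounds the number of vectors $(F(\bar x_i(t),\bar b))_{i\le n}$, for each $t$, by a fixed polynomial in $n$. By Hoeffding's inequality and a union bound, the integrand is $O(\sqrt{n\log n})$, uniformly in $t$. This is a contradiction for large $n$. ∎

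The *degree* of an instance is the largest number of hyperedges containing one element.

**Theorem 5.3.** *Let $\mathfrak A$ be NIP-representable with finite signature, and fix $\Delta$, $g$ and $\delta>0$. There is a linear-time algorithm that takes an instance $\mathfrak X$ of degree at most $\Delta$ and returns an instance $\mathfrak Y$ of bounded degree and girth greater than $g$, such that:*

- *$\mathfrak Y$ has a strict homomorphism to $\mathfrak X$;*
- *if $\mathfrak Y$ maps to $\mathfrak A$, then some map $X\to A$ preserves all but at most a fraction $\delta$ of the hyperedges of $\mathfrak X$.*

*Proof.* We may assume that $\mathfrak X$ has a hyperedge. Greedily choose a colouring $\chi\colon X\to\{1,\dots,N\}$ in which distinct elements get distinct colours whenever they lie in one hyperedge or in two intersecting hyperedges. Here $N$ depends only on $\Delta$ and the signature.

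The *type* of a hyperedge $(R,(u_1,\dots,u_r))$ is $(R,(\chi(u_1),\dots,\chi(u_r)))$. Distinct intersecting hyperedges have distinct types. Let $L$ be the set of types that occur in $\mathfrak X$.

Take $\mathfrak M$ and the $\iota_R$ as in the proof of Theorem 3.7, for the whole signature, and work over $\mathfrak M^\flat$. The places are $1,\dots,N$, and the place $j$ has a variable $x_{j,c}$ for each $c\in L$. For $c=(R,(j_1,\dots,j_r))$, write
$$p_c:=\mathbb P\big(\neg R(x_{j_1,c},\dots,x_{j_r,c})\big).$$
Let $\varphi_c$ say that $p_c=0$, and let $\varphi_\circ$ say that $\sum_{c\in L}p_c\ge\delta$. These conditions are polyhedral, and together they are contradictory. Lemmas 5.2 and 3.3 give a contradictory system $H$ of girth greater than $g$. There are finitely many possible sets $L$, so the algorithm can store one such $H$ for each.

The elements of $\mathfrak Y$ are the pairs $(u,v)$ with $u\in X$ and $v\in V_{\chi(u)}$. For each hyperedge $(R,(u_1,\dots,u_r))$ of type $c$ and each edge $e$ of $H$ labelled $c$, put the tuple $\big((u_i,e(\chi(u_i)))\big)_{i\le r}$ into $R^{\mathfrak Y}$. This takes linear time, and the degree of $\mathfrak Y$ is bounded. The first projection is a strict homomorphism to $\mathfrak X$.

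Map the incidence graph of $\mathfrak Y$ to that of $H$, by sending $(u,v)$ to $v$ and each hyperedge to an edge that produced it. By the choice of $\chi$, this map is injective on every neighbourhood. A cycle therefore maps to a closed non-backtracking walk, which contains a cycle that is no longer. So $\mathfrak Y$ has girth greater than $g$.

Let $h\colon\mathfrak Y\to\mathfrak A$ be a homomorphism. For each type $c\in L$, with symbol $R$, divide $[0,1)$ into equal intervals, one for each hyperedge of $\mathfrak X$ of type $c$. For $v\in V_j$, define the step function $x_{v,c}$ on the interval of such a hyperedge to be $\iota_R(h(u,v))$, where $u$ is the element of colour $j$ in that hyperedge. If there is no such element, use an arbitrary constant.

This assignment satisfies every edge of $H$ with a label in $L$. Hence it violates some edge $e$ labelled $\circ$. At that edge, $p_c$ is the fraction of the hyperedges of type $c$ that are not preserved by the map $u\mapsto h(u,e(\chi(u)))$. Since $\sum_cp_c<\delta$, this map is as required. ∎

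By [16], with the bounded-degree form as in [8], there are $\Delta_0$ and $\epsilon>0$ for which the following is NP-hard. Given a graph of degree at most $\Delta_0$, distinguish the case that it is 3-colourable from the case that every 3-colouring leaves more than a fraction $\epsilon$ of the edges monochromatic.

**Corollary 5.4.** *Let $\mathfrak A$ be NIP-representable with finite signature. Suppose that a pp-formula without equalities defines a digraph on some $A^d$ that is homomorphically equivalent to $K_3$. Then, for every $g$, $\mathrm{CSP}(\mathfrak A)$ is NP-hard on instances of girth greater than $g$.*

*Proof.* Let the formula have $m$ atoms. Given a graph of degree at most $\Delta_0$ with edge set $E$, orient it arbitrarily. Replace each vertex by $d$ elements, and each edge by a copy of the formula with fresh quantified variables. The resulting instance $\mathfrak X$ has bounded degree and at most $m|E|$ hyperedges, each of which belongs to at most $\Delta_0$ copies. Apply Theorem 5.3 with $\delta=\epsilon/(m\Delta_0)$.

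If the graph is 3-colourable, then $\mathfrak X$ maps to $\mathfrak A$, and hence so does $\mathfrak Y$. If $\mathfrak Y$ maps to $\mathfrak A$, then some assignment satisfies all but at most $\epsilon|E|$ of the copies. Composing it with the homomorphism to $K_3$ gives a 3-colouring with at most $\epsilon|E|$ monochromatic edges. ∎

## 6. Concluding remarks and open problems

Once pp-powers are taken into account, the sparse incomparability lemma holds exactly for the positively NIP templates. Like the criterion for $\omega$-categorical templates in [3], this condition concerns only the consistency of positive formulas. It is thus a property of the CSP, and not of a particular template.

We leave three questions open.

- Let $\mathfrak A$ be NIP with finite signature, and fix $g$. Does $\mathrm{CSP}(\mathfrak A)$ reduce in polynomial time to its instances of girth greater than $g$? Proposition 3.8 rules out sparse obstructions of polynomial size only for certain positively NIP templates. Theorem 5.3 needs bounded degree and allows errors.
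- Which single templates have sparse incomparability? Theorems 3.4 and 3.7 give two sufficient conditions, and Theorem 5.1 settles the first-order definable case.
- For $k\ge2$, can the systems in the proof of Theorem 4.1 be made locally tree-like, with edges glued along sets of at most $k$ vertices?
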